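\documentclass[11pt]{article}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{note}{Note}[section]
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\Large\bf The maximum of an ARMA(1, 1) process: a short proof}\\[1ex]
{\Large\bf of the eigenvalue expansion under diagonal Jordan form}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Let $M_n$ be the largest of $n$ observations from an ARMA(1, 1) process with autoregressive coefficient $r>0$, moving average coefficient $s$ and absolutely continuous errors.
Withers and Nadarajah wrote $P(M_n\leq x)$ as a series of $n$th powers of eigenvalues, assuming that a generalized kernel on the plane has diagonal Jordan form, that is, equals its eigenfunction series.
We give a short proof under the same assumption, read as an identity between operators.
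We also show that the eigenvalues and weights are those of an averaging operator on the line.

If the eigenvalues are only assumed to be distinct, the identity can fail for every $n$.
We prove that it then holds asymptotically, with error $O(\rho^n)$ for any $\rho>\min(r,1/r)^p$, provided that $r\neq 1$, $r+s\neq 0$, and the errors and starting value have finite $p$th moments.

\section{Introduction and summary}

Withers and Nadarajah (2013), cited below as WN, expressed the distribution of the maximum of an ARMA(1, 1) process as a series of powers of eigenvalues.
We know of no other derivation of their formula.
Basak and Ho (2004) had earlier computed level-crossing probabilities for this process from a state space representation and integral equations.
The leading eigenvalue has been studied by Aurzada, Mukherjee and Zeitouni (2021) for pure autoregressions and pure moving averages, and by Hinrichs, Kolb and Wachtel (2020) for autoregressions of order 1.

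Let $e,e_0,e_1,\ldots$ be independent random variables with common cumulative distribution function (cdf) $F$.
Let $(X_0,e_0)$ be independent of $e_1,e_2,\ldots$.
Fix $r>0$ and real $s$ and $x$.
For $n\geq 1$ set
\[
X_n=rX_{n-1}+e_n+se_{n-1},\quad M_n=\max_{1\leq i\leq n}X_i,\quad u_n=P(M_n\leq x),
\]
and take $M_0=-\infty$, $u_0=1$.
Write $I(A)$ for the indicator of $A$, ${\bf y}=(y_0,y_1)$, $y_{0x}=\min(y_0,x)$ and $\pmb{\infty}=(\infty,\infty)$.
For $F$ absolutely continuous, WN work with
\begin{align}
G_n({\bf y})&=P(M_n\leq x,\ X_n\leq y_0,\ e_n\leq y_1),\nonumber\\
{\cal K}G({\bf y})&=\int_{-\infty}^{y_1}dF(v)\int G\big((y_{0x}-v-sz_1)/r,\ dz_1\big).
\label{K}
\end{align}
This is their operator (1.3) after the substitution $v=y_{0x}-rz_0-sz_1$.

Their result may be stated as follows.
Let ${\cal G}$ be a linear space of functions that contains $G_0$ and is mapped into itself by ${\cal K}$.
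Let $\lambda_j\neq 0$ be eigenvalues, with right eigenfunctions $r_j\in{\cal G}$ and linear functionals $B_j$ on ${\cal G}$ such that
\[
{\cal K}r_j=\lambda_jr_j,\quad B_j{\cal K}=\lambda_jB_j,\quad B_j(r_k)=I(j=k).
\]
In WN, $B_j$ is integration against the conjugate of the $j$th left eigenfunction.
They assume that the kernel of ${\cal K}$ has {\it diagonal Jordan form}, and express this by equating the kernel to its eigenfunction series.
That kernel is a generalized function, so we read their equation as
\begin{equation}
{\cal K}G=\sum_j\lambda_jB_j(G)\,r_j,\quad G\in{\cal G}.
\label{diag}
\end{equation}
WN name no mode of convergence.
We allow the remainder to tend to zero in $L_2(R^2)$ or uniformly on $R^2$, as in Withers and Nadarajah (2008), or pointwise on $(-\infty,\infty]^2$.
Their main result, Theorem 3.3 of WN, is
\begin{equation}
u_n=\sum_j\beta_j\lambda_j^n,\quad n\geq 1,\quad\mbox{where }\beta_j=r_j(\pmb{\infty})B_j(G_0).
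\label{main}
\end{equation}
To reach it they integrate by parts, obtaining a kernel that contains a Dirac function and the derivative of the error density.
They then estimate a fourfold integral for $r,|s|\neq 1$, appeal to $L_2$ Fredholm theory, and iterate the series term by term.
The appeal is only formal, since ${\cal K}G_0$ is not in $L_2(R^2)$ unless $u_1=0$.

We need none of these steps.
Section 2 gives a recurrence in one variable, governed by an averaging operator ${\cal L}$.
Section 3 shows that ${\cal K}$ and ${\cal L}$ are products of the same two factors in opposite orders.
It then proves that (\ref{diag}) implies (\ref{main}) for every $r>0$, every $s$ and every absolutely continuous $F$.
No outside result is used in this proof.

Here, as in WN, assumption (\ref{diag}) is a strong one: it is what supplies the convergence of the series.
WN remark that it holds whenever the eigenvalues are distinct.
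Section 4 shows that this is false, and that (\ref{main}) can then fail for every $n$.
It also proves what does follow from distinct eigenvalues, namely that (\ref{main}) is an asymptotic expansion.
That result needs $r\neq 1$, $r+s\neq 0$ and a moment condition.

The tools are borrowed.
The scalar state in Section 2 is the usual one-step predictor of state space theory.
The operator ${\cal L}$ is an instance of the duality of Siegmund (1976) and Asmussen and Sigman (1996).
That reversing a product preserves its nonzero eigenvalues is standard algebra.
The use of a weighted supremum norm in Section 4 follows Section 4.2 of Hinrichs, Kolb and Wachtel (2020).

\section{A solution using one variable}

Set $c=r+s$ and $W_n=rX_n+se_n$.
Then
\begin{equation}
X_n=W_{n-1}+e_n,\quad W_n=rW_{n-1}+ce_n.
\label{state}
\end{equation}
For $-\infty<t\leq\infty$ set
\[
H_n(t)=P(M_n\leq x,\ W_n\leq t),\quad
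Z(t)=\min\{x-e,\ (t-ce)/r\},\quad
{\cal L}h(t)=E\,h(Z(t)).
\]

\begin{theorem}
For any $F$, any $r>0$ and $n\geq 1$, we have $H_n={\cal L}H_{n-1}$.
So $u_n={\cal L}^nH_0(\infty)$.
\end{theorem}

\noindent
{\bf Proof:}
By (\ref{state}), the conditions $X_n\leq x$ and $W_n\leq t$ together say that
\[
W_{n-1}\leq\min\{x-e_n,\ (t-ce_n)/r\}.
\]
Now condition on $e_n$, which is independent of $(M_{n-1},W_{n-1})$.
$\Box$

\section{The case of diagonal Jordan form}

From now on $F$ has a density $f$.
The two integrations in (\ref{K}) define operators
\[
{\cal A}h({\bf y})=E\,[h(y_{0x}-e)I(e\leq y_1)],\quad
{\cal Q}G(t)=\int G\big((t-sz_1)/r,\ dz_1\big).
\]
The second is to be understood as follows:
\begin{equation}
\mbox{if }G(z_0,z_1)=\int_{-\infty}^{z_1}g(z_0,v)\,dF(v),\mbox{ then }{\cal Q}G(t)=E\,g\big((t-se)/r,\ e\big).
\label{Q}
\end{equation}
Each $G_n$ has this form, with $g$ a conditional probability given $e_n=v$.
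So has each ${\cal A}h$, and hence each $r_j$.
We may therefore discard any other members of ${\cal G}$.
By Fubini's theorem, a different choice of $g$ alters ${\cal Q}G$ only on a null set of finite $t$.
Such sets do not affect ${\cal A}$, and we ignore them throughout.
Note that ${\cal Q}G(\infty)=G(\pmb{\infty})$.

Let ${\cal H}$ be a linear space with ${\cal Q}{\cal G}\subset{\cal H}$ and ${\cal A}{\cal H}\subset{\cal G}$, the expectations being absolutely convergent.
Given ${\cal G}$, one can take ${\cal H}={\cal Q}{\cal G}$.
Given instead an ${\cal L}$-invariant space ${\cal H}$ containing $H_0$, one can take for ${\cal G}$ the span of $G_0$ and ${\cal A}{\cal H}$.

\begin{theorem}
We have
\[
{\cal K}={\cal A}{\cal Q},\quad {\cal L}={\cal Q}{\cal A},\quad H_n={\cal Q}G_n,\quad G_n={\cal K}^nG_0.
\]
The operators ${\cal K}$ on ${\cal G}$ and ${\cal L}$ on ${\cal H}$ have the same nonzero eigenvalues, with the same Jordan blocks.
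Their right and left eigenvectors correspond through
\[
h_j={\cal Q}r_j,\quad b_j=B_j{\cal A}/\lambda_j,\qquad
r_j={\cal A}h_j/\lambda_j,\quad B_j=b_j{\cal Q}.
\]
In particular, $\beta_j=h_j(\infty)b_j(H_0)$.
\end{theorem}

\noindent
{\bf Proof:}
The first identity is (\ref{K}).
For the second, put $g(z_0,v)=h(\min(z_0,x)-v)$ in (\ref{Q}).
Conditioning on $e_n$ gives $H_n={\cal Q}G_n$ and, by (\ref{state}), $G_n={\cal A}H_{n-1}$.
So $G_n={\cal K}G_{n-1}$.

Next, ${\cal Q}{\cal K}={\cal L}{\cal Q}$ and ${\cal K}{\cal A}={\cal A}{\cal L}$.
So ${\cal Q}$ and ${\cal A}$ map the null spaces of $({\cal K}-\lambda)^m$ and $({\cal L}-\lambda)^m$ into each other.
For $\lambda\neq 0$ they do so bijectively, because their products ${\cal K}$ and ${\cal L}$ are invertible on these spaces.
Finally, $b_j{\cal L}=B_j{\cal K}{\cal A}/\lambda_j=\lambda_jb_j$ and $b_j{\cal Q}=B_j{\cal K}/\lambda_j=B_j$, and the same computation works in the other direction.
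$\Box$\\

We can now prove the theorem of WN.
The iteration is carried by the functionals $B_j$, so no operator has to be passed through an infinite sum.

\begin{theorem}
Suppose that $r>0$ and that $F$ is absolutely continuous.
If ${\cal K}$ has diagonal Jordan form (\ref{diag}), or merely if (\ref{diag}) holds at ${\bf y}=\pmb{\infty}$, then for all $n\geq 1$,
\[
u_n=\sum_jr_j(\pmb{\infty})B_j(G_0)\lambda_j^n=\sum_jh_j(\infty)b_j(H_0)\lambda_j^n.
\]
\end{theorem}

\noindent
{\bf Proof:}
Each remainder in (\ref{diag}) has the form ${\cal A}h$, and so tends to its value at $\pmb{\infty}$ as $y_0,y_1\rightarrow\infty$.
This value is bounded by the supremum norm of the remainder on $R^2$, and is zero if the remainder is in $L_2(R^2)$.
So in each mode of convergence, (\ref{diag}) holds at $\pmb{\infty}$.
Take $G=G_{n-1}$ there.
The left side is $G_n(\pmb{\infty})=u_n$.
On the right, $B_j(G_{n-1})=B_j({\cal K}^{n-1}G_0)=\lambda_j^{n-1}B_j(G_0)$.
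The second form follows from Theorem 3.1.
$\Box$\\

The next result is Corollary 3.1 of WN, with its tacit conditions written out.

\begin{corollary}
In Theorem 3.2, suppose that $\lambda_1=\cdots=\lambda_M$, that $|\lambda_j|\leq\theta<|\lambda_1|$ for $j>M$, and that $B=\beta_1+\cdots+\beta_M\neq 0$.
Suppose also that (\ref{main}) converges absolutely for some $n=m$.
(This is so if $\sum_j|\lambda_j|^2<\infty$, as in $L_2$ Fredholm theory.)
Then
\begin{equation}
u_n=B\lambda_1^n(1+\epsilon_n),\mbox{ with $\epsilon_n$ exponentially small.}
\label{lead}
\end{equation}
\end{corollary}

\noindent
{\bf Proof:}
For $n\geq m$ the terms with $j>M$ total at most $\theta^{n-m}\sum_j|\beta_j\lambda_j^m|$ in magnitude.
If $\sum_j|\lambda_j|^2<\infty$ then $m=3$ will do, since convergence at $n=1$ makes $\beta_j\lambda_j$ bounded.
$\Box$

\begin{note}
{\rm Set $\Delta_N=H_1-\sum_{j\leq N}\lambda_jb_j(H_0)h_j$.
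Since ${\cal L}$ is an average,
\[
\Big|u_n-\sum_{j\leq N}\beta_j\lambda_j^n\Big|=|{\cal L}^{n-1}\Delta_N(\infty)|\leq\sup_t|\Delta_N(t)|,\quad n\geq 1.
\]
So (\ref{main}) also holds, uniformly in $n$, if the series for the single function $H_1$ converges to it uniformly.}
\end{note}

\begin{note}
{\rm The assumption of Theorem 3.2 can be verified in the setting of Figure 4.1 of WN, where $0<r<1$, $s=1$, and $X_0$ and the errors are independent standard normal variables.
The stationary law of $W_n$ is $\pi=N(0,(1+r)/(1-r))$.
Let ${\cal H}$ consist of the functions $H(t)=\int_{-\infty}^tg\,d\pi$ with $g\in L_2(\pi)$.
It contains $H_0$, because $W_0$ has smaller variance than $\pi$.
Since $X_n=(W_{n-1}+W_n)/c$, the operator ${\cal L}$ acts on $g$ through the kernel $m(w,v)I(w+v\leq cx)$, where $m$ is the density of a stationary pair $(W_{n-1},W_n)$ relative to $\pi\times\pi$.
This kernel is symmetric, and $\int\int m^2\,d\pi\,d\pi=1/(1-r^2)$.
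The spectral theorem for symmetric square integrable kernels gives ${\cal L}H(\infty)=\sum_j\lambda_jb_j(H)h_j(\infty)$ for $H\in{\cal H}$.
By Theorem 3.1 this is (\ref{diag}) at $\pmb{\infty}$.
Hinrichs, Kolb and Wachtel (2020) use the same symmetry for $s=0$.}
\end{note}

\section{The case of distinct eigenvalues}

In this section (\ref{diag}) is not assumed.
Suppose that $c\neq 0$.
Splitting according to which term attains the minimum shows that $Z(t)$ has density
\begin{equation}
k(t,z)=f(x-z)\,I(t+sz>cx)+\frac{r}{|c|}\,f\Big(\frac{t-rz}{c}\Big)\,I\Big(\frac{t+sz}{c}\leq x\Big),
\label{k}
\end{equation}
with $k(\infty,z)=f(x-z)$.
So ${\cal L}h(t)=\int k(t,z)h(z)\,dz$, and the generalized kernel of WN is replaced by an ordinary probability density.

Suppose that $r\neq 1$ and $p>0$.
Set $q=p$ if $r>1$ and $q=-p$ if $r<1$.
Set
\[
t^-=\max(-t,0),\quad V(t)=(1+t^-)^q,\quad \rho_0=r^{-q}=\min(r,1/r)^p.
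\]
We take for ${\cal H}$ the Banach space ${\cal H}_p$ of complex Borel functions on $(-\infty,\infty]$ with $\|h\|=\sup|h|/V<\infty$.

We use one textbook fact; see Dunford and Schwartz (1958, Sections VII.3 and VIII.8).
Suppose that a bounded operator on a Banach space is at distance less than $\rho$ from a bounded operator of finite rank.
Then the space is the direct sum of closed invariant subspaces ${\cal U}$ and ${\cal U}'$, where ${\cal U}$ has finite dimension and is spanned by the generalized eigenvectors with $|\lambda|\geq\rho$, and the spectral radius on ${\cal U}'$ is less than $\rho$.

\begin{theorem}
Suppose that $F$ is absolutely continuous, $r>0$, $r\neq 1$, $r+s\neq 0$ and $E|e|^p<\infty$.
If $r<1$, suppose also that $E|X_0|^p<\infty$.
Let $\rho>\rho_0$.
Then ${\cal L}$ on ${\cal H}_p$ has finitely many eigenvalues $\lambda_j$ with $|\lambda_j|\geq\rho$, counted with algebraic multiplicity.
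Suppose that these are distinct, or more generally that their Jordan blocks have size one.
Then they have biorthogonal right and left eigenfunctions $h_j$ and $l_j$, and
\begin{equation}
u_n=\sum_{|\lambda_j|\geq\rho}\beta_j\lambda_j^n+O(\rho^n),\quad
\beta_j=h_j(\infty)\int H_0(z)\overline{l}_j(z)\,dz.
\label{asym}
\end{equation}
If there are larger blocks, the weights $\beta_j$ are replaced by polynomials in $n$.
\end{theorem}

\noindent
{\bf Proof:}
We show that ${\cal L}$ is small for $t$ near $-\infty$ and close to finite rank elsewhere.

Set $D=|x-e|+|ce|/r$.
Then $|Z(t)^--t^-/r|\leq D$, so the ratio of $1+Z(t)^-$ to $1+t^-/r$ lies between $(1+D)^{-1}$ and $1+D$.
Hence
\begin{equation}
V(Z(t))\leq(1+D)^pV(t/r)\leq(1+D)^pV(t).
\label{dom}
\end{equation}
So ${\cal L}$ is bounded on ${\cal H}_p$.
By dominated convergence, ${\cal L}V(t)/V(t)\rightarrow\rho_0$ as $t\rightarrow-\infty$.
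Fix $\rho_1$ in $(\rho_0,\rho)$ and choose $a$ so that ${\cal L}V(t)\leq\rho_1V(t)$ for $t<a$.

The map $t\mapsto k(t,\cdot)$ is continuous into $L_1(R)$.
At finite $t$ this follows from the continuity of translation in $L_1(R)$: for $s\neq 0$ the indicators in (\ref{k}) converge almost everywhere, and for $s=0$ we have $k(t,z)=f(\min(x,t/r)-z)$.
At $t=\infty$ it holds because $P(Z(t)\neq x-e)\rightarrow 0$.
On $[a,\infty]$ the function $V$ lies between positive constants, and by (\ref{dom}) the variables $V(Z(t))$ have a common integrable bound.
So $t\mapsto k(t,\cdot)V$ is also continuous from $[a,\infty]$ into $L_1(R)$.
By compactness we can cut $[a,\infty]$ into finitely many intervals $J_i$, with points $t_i\in J_i$, so that
\[
\int|k(t,z)-k(t_i,z)|V(z)\,dz\leq\rho_1V(t),\quad t\in J_i.
\]
Then ${\cal N}h(t)=\sum_iI(t\in J_i)\,{\cal L}h(t_i)$ has finite rank, and $\|{\cal L}-{\cal N}\|\leq\rho_1<\rho$.

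So ${\cal H}_p={\cal U}\oplus{\cal U}'$ as above.
Also $H_0\in{\cal H}_p$, trivially if $r>1$ and by Markov's inequality if $r<1$.
The component of $H_0$ in ${\cal U}'$ contributes $O(\rho^n)$ to $u_n={\cal L}^nH_0(\infty)$.
The Jordan form of the matrix of ${\cal L}$ on ${\cal U}$ gives the remaining terms.
If it is diagonal, these are $h_j(\infty)b_j(H_0)\lambda_j^n$, where $\{h_j\}$ is a basis of eigenvectors and $\{b_j\}$ is the dual basis, extended by zero on ${\cal U}'$.

It remains to represent $b_j$ by a function.
From $b_j{\cal L}=\lambda_jb_j$ we get the norm convergent series
\[
b_j=\sum_{m\geq 0}\lambda_j^{-m-1}\,b_j{\cal N}({\cal L}-{\cal N})^m.
\]
Each term is integration against a function in $L_1(V(z)dz)$ of the same norm.
That space is complete, so the sum is integration against some $\overline{l}_j$ in it.
$\Box$\\

By Theorem 3.1, the terms of (\ref{asym}) are those of (\ref{main}).
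Taking $\rho$ just below $|\lambda_1|$ gives the corollary of WN without assumption (\ref{diag}).

\begin{corollary}
Let $F$, $r$, $s$ and $X_0$ be as in Theorem 4.1.
Suppose that only one eigenvalue $\lambda_1$ has the largest magnitude, that $|\lambda_1|>\rho_0$, that its Jordan blocks have size one, and that its weights have sum $B\neq 0$.
Then (\ref{lead}) holds.
\end{corollary}

\begin{note}
{\rm If all moments are finite, then $\rho$ can be made arbitrarily small.
Some tail condition is needed: for $s=0$ and $r<1$, a sufficiently heavy lower tail makes $u_n$ decay more slowly than any exponential.
See Theorem 1 of Hinrichs, Kolb and Wachtel (2020).}
\end{note}

Our last result shows that (\ref{asym}) cannot be improved to an identity, even for bounded errors.

\begin{theorem}
Take $r=1/2$, $s=-1/4$, $x=0$, $X_0=0$ and $F$ uniform on $(-1,0)$.
For every $p>0$, the eigenvalues of ${\cal L}$ on ${\cal H}_p$ of magnitude greater than $2^{-p}$ are the numbers $2^{-k}$ for integers $0\leq k<p$, and each is algebraically simple.
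The series in (\ref{main}) converges, but differs from $u_n$ for every $n\geq 1$.
\end{theorem}

\noindent
{\bf Proof:}
We first find $u_n$.
Here $W_n=(X_n+W_{n-1})/4$, so once $W_n\leq 0$, no later $X_i$ is positive.
For $0<w<1/4$ let $d_n(w)$ be the probability, given $W_0=w$, that the first positive observation is $X_n$.
Conditioning on $X_1+w=v$ gives
\[
d_1(w)=w,\quad d_n(w)=\int_0^wd_{n-1}(v/4)\,dv=4^{-n(n-1)/2}w^n/n!.
\]
Since $W_0$ is uniform on $(0,1/4)$,
\begin{equation}
u_{n-1}-u_n=2^{-n(n+1)}/(n+1)!.
\label{diff}
\end{equation}

Next we find the eigenvalues.
By (\ref{k}), each ${\cal L}h$ is Lipschitz and is constant on $[1/4,\infty]$.
Take $\rho>2^{-p}$ and $h\in{\cal U}$.
Then $h$ has the same two properties, since ${\cal L}$ is invertible on ${\cal U}$.
Any linear functional of ${\cal L}^nh$ is a combination of sequences $n^i\lambda^n$ with $|\lambda|\geq\rho$.
So if it is $O(2^{-np})$, it vanishes for all $n\geq 0$.
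We use this twice.

For $t<-1/2$ we have $Z(t)+1/2\leq 2(t+1/2)$.
Iterating gives ${\cal L}^nh(t)=O(2^{-np})$, so $h(t)=0$.
For $0<t<1/4$ we have ${\cal L}h(t)=\int_0^{4t}h+2\int_{4t}^{2t+1/2}h$, so that
\[
|({\cal L}h)'(t)|=4|h(2t+1/2)-h(4t)|\leq 4\int_t^{1/4}|h'|.
\]
Iterating gives $|({\cal L}^nh)'(t)|\leq\sup|h'|/n!$, so $h'(t)=0$.

Thus $h$ is the cdf of a complex measure on $[-1/2,0]$.
No exceedance is possible from this interval, so the moments $\mu_k(h)=\int w^k\,dh(w)$ satisfy
\[
\mu_k({\cal L}h)=\int E\,(w/2+e/4)^k\,dh(w)=2^{-k}\mu_k(h)+\mbox{a combination of lower moments}.
\]
Suppose that $h\neq 0$ and $({\cal L}-\lambda)^mh=0$.
By the Weierstrass approximation theorem, $h$ has a first nonzero moment $\mu_k(h)$.
Then $(2^{-k}-\lambda)^m\mu_k(h)=0$, so $\lambda=2^{-k}$.
Thus $\mu_k$ is injective on the generalized eigenspace of $2^{-k}$, which therefore has dimension at most one.
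Conversely, the cdf $S$ of $\sum_{i\geq 0}2^{-i}e_i/4$ is an infinite convolution of uniform laws, and so is smooth.
It vanishes below $-1/2$, is constant on $[0,\infty]$, and satisfies $S(t)=E\,S(2t-e/2)$.
Differentiating shows that ${\cal L}S^{(k)}=2^{-k}S^{(k)}$.

Finally, let $u_\infty=\lim u_n$.
By (\ref{diff}), $u_n-u_\infty$ is positive for every $n$ and is $O(\rho^n)$ for every $\rho>0$.
Comparison with (\ref{asym}) shows that the eigenvalue 1 has weight $u_\infty$ and that every other weight is zero.
So the series in (\ref{main}) sums to $u_\infty<u_n$.
$\Box$

\end{document}
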